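# Warm Starts in Biobjective Integer Linear Robust Optimization: A Threshold at Two Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust efficient solutions of an uncertain biobjective problem can be computed by solving one weighted sum after another while generating worst-case scenarios on demand. In experiments, the number of these pessimization steps governs the running time, and it drops markedly when scenarios are carried over between weights. However, it has not been known how much such warm starts can save.

In this paper, we determine the worst-case number of pessimizations needed to solve all weighted sums to accuracy $\varepsilon$ for problems with $n$ variables, a fixed number $k$ of which are integer. It is of order $n\varepsilon^{-1/2}$ if $k\le1$ or $n\le2$, so the average cost per weight does not depend on the accuracy. In all other cases it is of order $n\varepsilon^{-1/2}\log(1/\varepsilon)$, so a weight is on average as expensive as an isolated single-objective problem. One algorithm attains both bounds, and the lower bounds hold for randomized algorithms.

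## 1 Introduction

Many planning problems have two conflicting objectives as well as uncertain data. Point-based minmax robustness (see [KL12]) evaluates each objective in its own worst case. If the uncertainty set is large, it is usually explored by *pessimization*: for a candidate solution one computes worst-case scenarios and adds them to a small working set (see, e.g., [MB09]).

Chlumsky-Harttmann, Schmidt and Schöbel [CSS23] combine this idea with dichotomic search (see [AN79]). They bound the iterations of scenario generation by the number of extreme points of the uncertainty set. Their experiments indicate that the running time is determined by the number of pessimizations, and that it pays to reuse scenarios found for earlier weights. Similar gains are reported for reused Benders cuts in [ALP26], and scenario generation for two-stage biobjective problems is developed in [KT26]. This leads to our question: *how many pessimizations can warm starts save, whichever algorithm is used?*

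Two parts of this question have been studied separately. Approximating all weighted sums within $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ weights in the worst case (see [Rot92, GMLS12], and [DDY16] for instance-wise bounds). These results treat a weighted-sum problem as a single step. One convex problem, in turn, takes $\Theta(n\log(1/\varepsilon))$ subgradient evaluations (see [NY83]). With integer variables the dependence on $\varepsilon$ remains logarithmic (see [BO17, BJKM25], and [CK26] for recent work related to the dependence on the dimension). Multiplying the two bounds gives $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ pessimizations in fixed dimension. We are not aware of an earlier result that decides whether this product is necessary.

We show that the answer depends on the number of integer variables. With at most one, the logarithm can be removed, however large the range of that variable is. With two, it cannot be removed as soon as there is a third variable of either kind. The reason is geometric. An integer assignment lying between good assignments inherits a warm start from them. On a line only two assignments are outermost, whereas arbitrarily many points of $\mathbb Z^2$ can be in convex position.

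Section 2 defines the problem and states the result. Section 3 deals with the choice of weights and Section 4 with a single weight. In Section 5 the two are combined and the upper bounds are proved. Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2 Problem definition and preliminaries

**Biobjective robust optimization.** As in [CSS23], we consider
$$\min_{x\in\mathcal X}F(x),\qquad F_i(x):=\max_{\xi\in\mathcal U}f_i(x,\xi),\quad i=1,2.\tag{BRO}$$
Here $\mathcal X=P\cap(\mathbb Z^k\times\mathbb R^{n-k})\neq\emptyset$ for a polytope $P$, and $\mathcal U$ is finite or a polytope. The functions $f_i$ are continuous and quasi-convex in $\xi$ and linear in $x$, where we allow a constant term. We assume that the objectives are scaled such that $F(\mathcal X)\subseteq[0,1]^2$, and we may take $P=\operatorname{conv}\mathcal X$. The projection onto the $k$ integer coordinates is denoted by $\pi$.

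**Pessimization.** An algorithm knows $\mathcal X$ and $f$, but it learns about $\mathcal U$ only by pessimization. Given a point $x$, a pessimization returns a maximizer of $f_i(x,\cdot)$ over $\mathcal U$ for $i=1,2$. The algorithm has no control over ties. We count pessimizations only, and all other computations are free.

**The problem to be solved.** Let $w_\lambda(y):=(1-\lambda)y_1+\lambda y_2$. An *$\varepsilon$-approximation* assigns to every $\lambda\in[0,1]$ a solution $x_\lambda\in\mathcal X$ with
$$w_\lambda(F(x_\lambda))\le\min_{x\in\mathcal X}w_\lambda(F(x))+\varepsilon .$$
This is the approximate version of a representative set of extreme supported efficient solutions.

Let $\operatorname{calls}(k,n,M,\varepsilon)$ be the least number of pessimizations with which a deterministic algorithm finds an $\varepsilon$-approximation for every instance with $|\pi(\mathcal X)|\le M$. We write $M=\infty$ if there is no such restriction. Constants in $O_k$ and $\Theta_k$ depend only on $k$, and all other implied constants are absolute.

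**Theorem 1.** *Let $n\ge1$, $0\le k\le n$ and $0<\varepsilon\le10^{-4}$.*

1. *If $k\le1$ or $n\le2$, then $\operatorname{calls}(k,n,\infty,\varepsilon)=\Theta(n\varepsilon^{-1/2})$.*
2. *If $k\ge2$ and $n\ge3$, then $\operatorname{calls}(k,n,\infty,\varepsilon)=\Theta_k(n\varepsilon^{-1/2}\log(1/\varepsilon))$.*
3. *If $2\le k<n$ and $M\ge2$, then $\operatorname{calls}(k,n,M,\varepsilon)=\Theta_k(n\varepsilon^{-1/2}\log\min\{M,1/\varepsilon\})$.*

*The upper bounds are attained by an algorithm that pessimizes only feasible solutions. The lower bounds also hold for the expected number of pessimizations of randomized algorithms that succeed with probability at least $2/3$ and may pessimize any point of $\mathbb R^n$.*

**Concepts from convex geometry.** The *lattice width* of a convex body $K\subseteq\mathbb R^h$ is the least length of the interval $a^tK$ over $a\in\mathbb Z^h\setminus\{0\}$. We use four classical facts (see [Grü60, Bar02, Sch14]).

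- *Grünbaum:* a convex subset of $K$ that misses the centroid of $K$ has volume at most $(1-1/e)\operatorname{vol}K$.
- *Brunn–Minkowski:* for a convex body $C\subseteq\mathbb R^h\times\mathbb R^d$ with fibers $C_z$, $z\in\mathbb R^h$, the function $\operatorname{vol}_d(C_z)^{1/d}$ is concave on the set where $C_z\ne\emptyset$.
- *John:* $c+\mathcal E\subseteq K\subseteq c+h\mathcal E$ for some point $c$ and some ellipsoid $\mathcal E$ centered at the origin.
- *Flatness:* if $K\cap\mathbb Z^h=\emptyset$, the lattice width of $K$ is at most a constant $\omega(h)$.

## 3 Choosing the weights

In this section we look at the biobjective side of (BRO). We show that the gap between a lower and an upper bound shrinks by a constant factor once a small set of weights has been treated.

### 3.1 Lower and upper bounds

Let $\mathcal X'\subseteq\mathcal X$ be the solutions pessimized so far and $\mathcal U'$ the scenarios returned. We set
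$$\underline F_i(x):=\max\Big\{0,\max_{\xi\in\mathcal U'}f_i(x,\xi)\Big\}.$$
These functions are convex, take values in $[0,1]$ on $P$, and never decrease when scenarios are added. We have $\underline F\le F$ on $\mathcal X$, with equality on $\mathcal X'$. Hence the optimal value for the weight $\lambda$ lies between $\min_{\mathcal X}w_\lambda(\underline F)$ and $\min_{\mathcal X'}w_\lambda(F)$. The *gap* is the largest difference of these two bounds over $\lambda\in[0,1]$. If it is at most $\varepsilon$, then $\mathcal X'$ provides an $\varepsilon$-approximation.

We work in *rounds*. A round starts with gap at most $\delta\le1$, and we put $S:=\delta^{-1/2}$. The following objects are computed at the start of the round and then kept fixed:
$$Y:=\big(\operatorname{conv}\underline F(\mathcal X)+\mathbb R^2_\ge\big)\cap[0,1]^2,\qquad \ell(\lambda):=\min_{y\in Y}w_\lambda(y),\qquad r_\lambda(y):=1+\frac{w_\lambda(y)-\ell(\lambda)}{\delta}.$$
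We define $\ell$ and $r_\lambda$ for all real $\lambda$. On $[0,1]$, $\ell$ is the initial lower bound of the round. For $\lambda,\mu\in[0,1]$ let
$$D(\lambda,\mu):=\max_{y\in Y}|\ln r_\lambda(y)-\ln r_\mu(y)|.$$
This continuous function is Thompson's distance (see [Tho63]) between $r_\lambda$ and $r_\mu$. For a closed interval $I$ we write $D(I):=\max_{\lambda,\mu\in I}D(\lambda,\mu)$.

Finally, for $\lambda\in[0,1]$ and $x\in P$, we use the *current* $\underline F$ to define
$$R_\lambda(x):=\min\{r_\lambda(y):y\in Y,\ y\ge\underline F(x)\}.$$

**Lemma 2.** *The following holds throughout a round.*

1. *$R_\lambda$ is convex and piecewise linear, satisfies $1\le R_\lambda\le2/\delta$, and never decreases when scenarios are added.*
2. *$R_\mu\le e^{D(\lambda,\mu)}R_\lambda$.*
3. *$R_\lambda(x)=r_\lambda(\underline F(x))$ for $x\in\mathcal X$.*

*Proof.* The set $Y$ is a polytope containing $(1,1)$, so $R_\lambda(x)$ is the value of a feasible linear program whose right-hand side is affine in $x$. New scenarios add constraints, and $1\le r_\lambda\le1+1/\delta$ on $Y$. This gives part 1. Part 2 follows from the definition of $D$. For part 3, note that $\underline F(x)\in Y$ for $x\in\mathcal X$ and that $r_\lambda$ is nondecreasing in $y$. ∎

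### 3.2 Few intervals of weights are long

The next lemma is in the spirit of cap coverings of convex bodies (see [BL88]). Let $\gamma:=\ln(11/10)$.

**Lemma 3.** *Let $I_1,\dots,I_N\subseteq[0,1]$ be closed intervals with disjoint interiors, and let $\tau\ge\gamma$. Then $O(Se^{-\tau/2})$ of them satisfy $D(I_j)\ge\tau$, and*
$$\sum_{j=1}^N D(I_j)\le N\tau+O(Se^{-\tau/2}).$$

*Proof.* The function $\ell$ is concave on $\mathbb R$ with slopes in $[-1,1]$. Thus $\kappa:=-\ell''$ is a measure of total mass at most $2$. For an interval $I$, let $I^*$ be $I$ extended by $20|I|$ on both sides.

Take $\lambda,\mu\in I$ and put $\nu:=\lambda-20(\mu-\lambda)\in I^*$. Since $w_\lambda$ is affine in $\lambda$, every $y\in Y$ satisfies
$$20r_\mu(y)+r_\nu(y)-21r_\lambda(y)=\frac{21\ell(\lambda)-20\ell(\mu)-\ell(\nu)}{\delta}\le\frac{20|I|\kappa(I^*)}{\delta}.$$
The inequality holds because the slopes of $\ell$ on $I^*$ differ by at most $\kappa(I^*)$. From $r_\nu(y)\ge0$ and $r_\lambda(y)\ge1$ we get
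$$e^{D(I)}\le 21/20+|I|\kappa(I^*)/\delta.$$
Hence $D(I)\ge\tau\ge\gamma$ implies $|I|\kappa(I^*)\ge\theta:=\delta e^\tau/22$.

Consider the intervals with this property whose length lies in $(2^{-q-1},2^{-q}]$. There are at most $2^{q+1}$ of them. Moreover, each point lies in at most $84$ of their extensions, so their values $\kappa(I^*)\ge2^q\theta$ sum to at most $168$. The total number is therefore at most
$$\sum_{q\ge0}\min\{2^{q+1},\,168\cdot2^{-q}/\theta\}=O(\theta^{-1/2})=O(Se^{-\tau/2}).$$
Integrating this bound from $\tau$ to $\infty$ gives the second claim. ∎

We now choose the weights of the round. Let $\lambda_1:=0$, and let $\lambda_{j+1}$ be the smallest $\mu\in(\lambda_j,1]$ with $D(\lambda_j,\mu)\ge\gamma$, as long as one exists. By Lemma 3 this produces $T=O(S)$ weights. Every $\mu\in[0,1]$ satisfies $D(\lambda_j,\mu)\le\gamma$ for some $j$.

We call $\lambda$ *settled* if $R_\lambda(x)\le5/3$ for some $x\in\mathcal X'$, or if $R_\lambda\ge4/3$ on all of $\mathcal X$. A settled weight remains settled during the round.

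**Lemma 4.** *If $\lambda_1,\dots,\lambda_T$ are settled, the gap is at most $5\delta/6$.*

*Proof.* Let $D(\lambda_j,\mu)\le\gamma$. At the start of the round, both bounds for $\mu$ lie in $[\ell(\mu),\ell(\mu)+\delta]$. If $R_{\lambda_j}(x)\le5/3$ for some $x\in\mathcal X'$, then $R_\mu(x)\le11/6$, so the upper bound is now at most $\ell(\mu)+5\delta/6$. Otherwise $R_\mu\ge40/33>7/6$ on $\mathcal X$, so the lower bound is now at least $\ell(\mu)+\delta/6$. ∎

## 4 Optimization-pessimization for a single weight

We now settle one weight $\lambda$. The procedure combines the center-of-gravity method (see [NY83]) with Lenstra's branching on flat directions (see [Len83]). Its cost is expressed by a volume ratio, which will allow us to pass progress on to later weights.

**Flats and their polytopes.** A *flat* is the affine hull $H$ of a nonempty subset of $\pi(\mathcal X)$. Its polytope is
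$$Q_H:=P\cap\operatorname{aff}\{x\in\mathcal X:\pi(x)\in H\}.$$
The *root* is the flat $\operatorname{aff}\pi(\mathcal X)$, whose polytope is $P$.

Let $h:=\dim H$ and $d:=\dim Q_H-h$. For each flat we fix affine coordinates in which $Q_H$ is full-dimensional in $\mathbb R^h\times\mathbb R^d$, the map $\pi$ is the first projection, and $H\cap\mathbb Z^k$ becomes $\mathbb Z^h$. Points of $Q_H$ above $\mathbb Z^h$ belong to $\mathcal X$. The *size* of a convex body $K\subseteq Q_H$ is
$$\sigma(K):=\operatorname{vol}_h(\pi K)\cdot B(K),\qquad B(K):=\max_{z\in\mathbb R^h}\operatorname{vol}_d(K_z)^{1/d},$$
where a factor is read as $1$ if its dimension is zero.

We call $H$ *open* if $\min_{Q_H}R_\lambda<4/3$. Its *search region* is
$$C:=\{x\in Q_H:R_\lambda(x)\le5/3\}.$$

**Lemma 5.** *Let $H$ be open, let $\rho\ge1$, and let $R_\lambda\le\rho$ on a set $K\subseteq Q_H$. Then $C$ contains a translate of $K/(3\rho)$. In particular, $C$ is a convex body and $\sigma(Q_H)\le(6/\delta)^{k+1}\sigma(C)$.*

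*Proof.* Take $x^\circ\in Q_H$ with $R_\lambda(x^\circ)<4/3$. By convexity, $R_\lambda\le4/3+1/3$ on $x^\circ+(K-x^\circ)/(3\rho)$. For the second claim, take $K=Q_H$ and $\rho=2/\delta$, and note that $\sigma$ is homogeneous of degree at most $k+1$. ∎

**Central points.** Let $\alpha:=1/(4k+2)$. A point $z$ is *central* in $K\subseteq\mathbb R^h$ if $z-2\alpha(K-z)\subseteq K$. For $h=0$ the only point is central.

There is an integer $W=W(k)\ge1$ such that, for $1\le h\le k$, every convex body $K$ of lattice width greater than $W$ has a central integer point. Indeed, take John's ellipsoid and $W\ge2h\omega(h)$. By flatness, $c+\mathcal E/2$ contains an integer point $z$. Then $z+\mathcal E/2\subseteq K$ and $K-z\subseteq(h+\frac12)\mathcal E$, so $z$ is central.

**Algorithm 4.1: Test$(\lambda,H)$.** While $H$ is open, do the following.

- *Branching.* If $h\ge1$ and $\pi C$ has lattice width at most $W$, choose a primitive $a\in\mathbb Z^h$ attaining this width. For each integer $b\in a^t\pi C$ for which $Z_b:=\{z\in\pi(\mathcal X)\cap H:a^tz=b\}$ is nonempty, call Test$(\lambda,\operatorname{aff}Z_b)$. Then return.
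- *Phase.* Otherwise, choose a central integer point $z$ of $\pi C$. Repeat the following at most $\lceil3n\ln(8k+6)\rceil$ times, stopping earlier only if $C_z$ has volume zero (for $d=0$: is empty). Pessimize the centroid $x$ of the fiber $C_z$ and update $R_\lambda$ and $C$. If now $R_\lambda(x)\le5/3$, end all calls for the weight $\lambda$.

**Lemma 6.** *Suppose that a phase turns $C$ into $C'$, does not end the calls for $\lambda$, and leaves $H$ open. Then $\sigma(C')\le(1-\alpha^k/2)\,\sigma(C)$.*

*Proof.* Each pessimization removes the centroid from the fiber. For $d\ge1$, Grünbaum's inequality and $1-1/e<e^{-1/3}$ give
$$\operatorname{vol}_d(C'_z)^{1/d}\le B(C)/(8k+6).\tag{1}$$
If $B(C')\le B(C)/2$, we are done. Otherwise let $K:=\pi C$. We claim that $z':=z-\alpha(z^*-z)\notin\pi C'$ for some $z^*\in K$.

For $d=0$, take $z^*=z$. For $d\ge1$, let $z^*$ attain $B(C')$. If $z'\in\pi C'$, then $z=(z'+\alpha z^*)/(1+\alpha)$ and the Brunn–Minkowski inequality give $\operatorname{vol}_d(C'_z)^{1/d}\ge B(C')/(4k+3)$, contradicting (1). This proves the claim, which also shows that $h\ge1$.

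For $v\in K$, the points $z'\pm\alpha(v-z)$ are the midpoints of $z-2\alpha(z^*-z)$ and $z\pm2\alpha(v-z)$, so they lie in $K$. Together they form a set that is symmetric about $z'$ and has volume at least $\alpha^h\operatorname{vol}K$. The convex set $\pi C'$ misses $z'$ and therefore contains at most half of it. ∎

A call of Test that performs at least one phase is called a *task*. For a task $t$, let $C_t^{\rm first}$ and $C_t^{\rm last}$ be the search regions at the beginning of its first and of its last phase. Its *load* is
$$\operatorname{load}(t):=\ln\sigma(C_t^{\rm first})-\ln\sigma(C_t^{\rm last}).$$

**Corollary 7.** *Started at the root, Algorithm 4.1 settles $\lambda$ with $O_k(1)$ calls of Test. A task $t$ uses $O_k(n(1+\operatorname{load}(t)))$ pessimizations, and $\operatorname{load}(t)\le(k+1)\ln(6/\delta)$.*

*Proof.* The recursion has depth at most $k$, and each call has at most $W+1$ children. Lemmas 5 and 6 give termination and the bounds on a task.

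If a phase ends all calls, $\lambda$ is settled. Otherwise, by induction on $h$, a call returns only when $R_\lambda\ge4/3$ on $\mathcal X\cap Q_H$. Indeed, either $H$ is no longer open, or at the moment of branching every such solution lies outside $C$ or is passed to a child. ∎

## 5 An optimal algorithm for robust biobjective optimization

We now put Sections 3 and 4 together. As in the variant MOA-ws1 of [CSS23], no scenario is ever discarded.

**Algorithm 5.1: Sweeping with warm starts.**

1. Pessimize some $x\in\mathcal X$ and set $\delta:=1$.
2. While $\delta>\varepsilon$, perform a round: compute $\lambda_1<\dots<\lambda_T$, call Test$(\lambda_j,\text{root})$ for $j=1,\dots,T$ in this order, and replace $\delta$ by $5\delta/6$.
3. Assign to each weight its best solution in $\mathcal X'$.

By Lemma 4 and Corollary 7, the result is an $\varepsilon$-approximation, and a round uses
$$O_k\Big(n\Big(S+\sum_t\operatorname{load}(t)\Big)\Big)\tag{2}$$
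pessimizations. The values $S$ of all rounds form a geometric series with sum $O(\varepsilon^{-1/2})$. It thus remains to bound the total load of one round.

For two tasks $s,t$ let
$$g(s,t):=\ln\sigma(C_t^{\rm first})-\ln\sigma(C_s^{\rm last}).$$
For any sequence of tasks $t_1,\dots,t_N$ we have
$$\sum_{i=1}^N\operatorname{load}(t_i)=g(t_N,t_1)+\sum_{i=1}^{N-1}g(t_i,t_{i+1}).\tag{3}$$
So a sequence is cheap if each task starts with a region not much larger than the one its predecessor ended with.

### 5.1 Warm starts within one flat

**Lemma 8.** *If $N$ tasks of a round belong to the same flat, then for every $\tau\ge\gamma$ their total load is $O_k(\ln(6/\delta)+N\tau+Se^{-\tau/2})$.*

*Proof.* A flat occurs at most once per weight. Let $s,t$ be consecutive tasks of the flat, with weights $\mu<\mu'$. By Lemma 2, $R_\mu\le\frac53e^{D(\mu,\mu')}$ holds on $C_t^{\rm first}$ when $t$ starts, and hence at all earlier moments of the round. Lemma 5, applied at the beginning of the last phase of $s$, gives
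$$g(s,t)\le(k+1)(\ln5+D(\mu,\mu')).$$
It also gives $g(t_N,t_1)\le(k+1)\ln(6/\delta)$. The claim follows from (3) and Lemma 3. ∎

**Theorem 9.** *If $|\pi(\mathcal X)|\le M$ with $2\le M\le\infty$, Algorithm 5.1 uses $O_k(n\varepsilon^{-1/2}\log\min\{M,1/\varepsilon\})$ pessimizations.*

*Proof.* A round has $O_k(S)$ tasks, so its load is $O_k(S\ln(6/\delta))$ by Corollary 7. We show that the load is also $O_k(S\log M)$.

If $M^{k+1}>\sqrt S$, this follows from the first bound. Otherwise, note that there are at most $M^{k+1}$ flats. Summing Lemma 8 over them with $\tau=2(k+1)\ln M$ gives
$$O_k\big(\sqrt S\ln(6S^2)+S\log M+S\big)=O_k(S\log M).$$
Now apply (2). ∎

In particular, for a fixed number of *binary* variables no factor $\log(1/\varepsilon)$ occurs.

### 5.2 Warm starts across flats

Lemma 8 does not help if the search keeps moving to new flats. We now show that for $k\le1$ or $n\le2$ most new flats can borrow a warm start from others.

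Passing to the coordinates of the root, we may assume that $P$ is full-dimensional and that $k\le1$ or $k=n=2$. The tasks of the root have total load $O(S)$ by Lemma 8 with $\tau=\gamma$. Tasks whose polytope is a point have load zero. All remaining tasks are children of the root, and we call them *slice tasks*.

Let $\mu_1<\mu_2<\dots$ be the weights at which the root branches, and let $a_j$ be the vector chosen at $\mu_j$. We normalize its first nonzero entry to be positive and put $\varphi_j(x):=a_j^t\pi(x)$. A slice task is described by a pair $(j,b)$, and its polytope is the whole slice $\{x\in P:\varphi_j(x)=b\}$.

On slices, $\sigma$ is homogeneous of degree one. For $k=n=2$ it is the length in lattice steps. For $k=1$ we use the continuous variables as coordinates on all slices of dimension $n-1$.

By Lemma 5, if $R_{\mu_j}(x),R_{\mu_j}(x')\le\rho$ when the root branches at $\mu_j$, then
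$$|\varphi_j(x)-\varphi_j(x')|\le3\rho W.\tag{4}$$
The round started with gap at most $\delta$. Hence there are solutions $p_j\in\mathcal X$ with $R_{\mu_j}(p_j)\le2$ throughout the round. For every slice task $(j,b)$, the value $b$ is attained by $\varphi_j$ on the search region of the root, so (4) gives
$$|b-\varphi_j(p_j)|\le6W.\tag{5}$$

**Lemma 10.** *Let $s=(i,b)$ and $t=(j,b')$ be slice tasks. If $i<j$, let $E:=D([\mu_i,\mu_j])$ and call the indices $i,\dots,j-1$ admissible. If $i\ge j$, let $E:=\ln(1/\delta)$ and call all indices admissible.*

1. *If $s$ and $t$ have the same slice, then $g(s,t)\le E+\ln6$.*
2. *Suppose that $\varphi_i=\varphi_j$ and that the slice of $t$ has dimension $n-1$. Suppose also that $p,p'\in\mathcal X$ satisfy $\varphi_i(p)<b<\varphi_i(p')$ and $R_{\mu_i}(p),R_{\mu_i}(p')\le2e^{E'}$ throughout the round, where $E'\ge0$. Then $g(s,t)\le2E+E'+\ln(42W)$.*
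3. *If $\varphi_l\ne\varphi_j$ for some admissible $l$, then $g(s,t)\le E+\ln6$.*

*Proof.* By Lemma 2, for every admissible $l$ we have $R_{\mu_l}\le2e^E$ on $C_t^{\rm first}$ during the entire test of $\mu_l$. The index $i$ is always admissible. Part 1 is thus immediate from Lemma 5.

For part 2, (4) gives $|b-b'|\le6We^E$. By symmetry assume $b'\le b$. Since $\varphi_i(p')-b$ is a positive integer,
$$\theta:=\frac{\varphi_i(p')-b}{\varphi_i(p')-b'}\ge\frac1{7We^E}.$$
The set $\theta C_t^{\rm first}+(1-\theta)p'$ lies in the slice of $s$ and has size $\theta\sigma(C_t^{\rm first})$. By convexity, $R_{\mu_i}\le2e^{E+E'}$ on it during the task $s$. Lemma 5 yields $\theta\sigma(C_t^{\rm first})\le6e^{E+E'}\sigma(C_s^{\rm last})$, as required.

In part 3 we must have $k=n=2$. A lattice step along the slice of $t$ changes $\varphi_l$ by a nonzero integer, so (4) gives $\sigma(C_t^{\rm first})\le6We^E$. On the other hand, $\sigma(C_s^{\rm last})>W$, because $s$ performed a phase instead of branching. ∎

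**Theorem 11.** *If $k\le1$ or $n\le2$, Algorithm 5.1 uses $O(n\varepsilon^{-1/2})$ pessimizations.*

*Proof.* By (2), it suffices to show that the slice tasks of a round have total load $O(S)$. We partition them into few sequences to which (3) and Lemma 10 apply.

*Windows.* Split the indices into maximal *runs* of consecutive indices with the same function $\varphi_j$. For a run of length $N$ and $q=0,\dots,\lceil\log_2N\rceil$, cut the run from the left into blocks of $2^q$ indices, the last of which may be shorter. These blocks are the *windows of level $q$*. The windows of a run form a binary tree whose top is the whole run. Windows of different levels are regarded as different.

A run has windows of level $q$ only if $N>2^{q-1}$. Hence all runs together have at most $2T2^{-q}$ of them. By Lemma 3 with $\tau=2q+2$, any family of at most $2T2^{-q}$ intervals with disjoint interiors satisfies
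$$\sum_I(1+D(I))=O\big((q+1)2^{-q}S\big).\tag{6}$$
Let $D(V)$ be the value of $D$ on the interval spanned by the weights of a window $V$. Summing (6) over all levels gives
$$\sum_V(1+D(V))=O(S).\tag{7}$$

*Chains.* A task $t=(j,b)$ is *outermost* in a window $V\ni j$ if
$$b\ge\max_{l\in V}\varphi_j(p_l)\qquad\text{or}\qquad b\le\min_{l\in V}\varphi_j(p_l).$$
This always holds at level $0$, and it is inherited by the subwindows of $V$ that contain $j$. By (5), $b$ then differs from the respective maximum or minimum by an *offset* in $\{0,\dots,6W\}$. Thus the tasks that are outermost in $V$ use at most $12W+2$ slices.

Let $V(t)$ be the highest window in which $t$ is outermost. The *type* of $t$ consists of the level of $V(t)$, the side on which $t$ lies there (the upper one if both apply), and its offset. The tasks of one type, ordered by index, form a *chain*. Tasks of a chain with the same window have the same slice, so a chain has at most one task per index. There are $O(1)$ chains per level and $O(\log(2T))$ chains in total.

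*Summation.* We apply (3) to every chain. First consider consecutive tasks $s=(i,b)$ and $t=(j,b')$ with $i<j$.

(a) Suppose $V(s)=V(t)$. Let $V$ be the lowest window containing $i$ and $j$. By part 1 of Lemma 10, $g(s,t)\le D(V)+\ln6$, and we charge this amount to $V$.

Both tasks are outermost in $V$. All tasks on their slice with an index in $V$ belong to the same chain, and only one consecutive pair of them has its indices in different children of $V$. Hence $V$ is charged at most $12W+2$ times. By (7), these pairs contribute $O(S)$.

(b) Suppose $V(s)\neq V(t)$. If the two windows lie in different runs, part 3 of Lemma 10 applies, with $l$ the last index before the run of $j$.

If they lie in the same run, both windows have parents, and $s$ and $t$ are not outermost in these. So $b'$ lies strictly between two values of $\varphi_j$ on $P$, and the slice of $t$ has dimension $n-1$. Likewise $\varphi_i(p_l)<b<\varphi_i(p_{l'})$ for some $l,l'$ in the parent $V^+$ of $V(s)$. By Lemma 2, part 2 of Lemma 10 applies with $E'=D(V^+)$.

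In either case, $s$ is the last task of its chain in $V(s)$. A chain of level $q$ therefore has at most $2T2^{-q}$ such pairs, and their intervals $[\mu_i,\mu_j]$ have disjoint interiors. By (6), the terms $O(1+E)$ sum to $O(S)$ over all chains. Each window occurs $O(1)$ times as $V^+$, so the terms $E'$ sum to $O(S)$ by (7).

It remains to bound the term $g(t_N,t_1)$ of each chain. The same case distinction applies, now with $E=E'=\ln(1/\delta)$. These terms contribute $O(\log(2T)\log(2/\delta))=O(S)$. ∎

## 6 Lower bounds

In this section we construct instances in which every weight hides a search problem of its own. We first prepare a one-dimensional building block and then place many copies of it along the Pareto front.

### 6.1 Hiding strings in scenarios

The building block is a variant of the nested functions of [NY83], and the analysis follows the string-guessing idea of [BGP17]. For strings $s$ over $\{-1,1\}$ and a letter $c$, define
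$$\psi_\emptyset(t):=\max\{|t|,3|t|-2\},\qquad \psi_{cs}(t):=\max\Big\{-ct,\ 3ct-2,\ \frac{\psi_s(3ct-1)-1}{9}\Big\}.$$
Let $\beta_L:=-(1-9^{-L})/8$, so that $\beta_L=(\beta_{L-1}-1)/9$.

Unrolling the recursion for a string of length $L$ writes $\psi_s$ as a maximum of two affine *pieces* per letter and one *remainder* $9^{-L}\psi_\emptyset(u_s(t))+\beta_L$, where $u_s$ is affine. The pieces of the $l$-th letter depend only on the first $l$ letters.

**Lemma 12.**

1. *Appending a letter to $s$ replaces the remainder by two pieces and a new remainder, none of which exceeds the old remainder. For each $t$, at least one of the two letters yields a new piece that equals the old remainder at $t$. In particular, $\psi_s\le\psi_\emptyset$.*
2. *If $s$ has length $L$, then $\min\psi_s=\beta_L$, and the minimum is attained at some $t_s\in[-\frac12,\frac12]\cap3^{-L}\mathbb Z$.*
3. *For each $t$, at most one string of length $L$ satisfies $\psi_s(t)<\beta_L+9^{-L}$.*

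*Proof.* 1. Appending $c$ replaces $\psi_\emptyset$ by $\psi_c$ in the remainder, so it suffices to consider $s=\emptyset$. We have $\psi_\emptyset(t)=\max_{c}\max\{-ct,3ct-2\}$. Moreover, with $t'=3ct-1$,
$$(\psi_\emptyset(t')-1)/9\le\max\{0,(|t'|-1)/3\}\le|t|.$$

2. The remainder is at least $\beta_L$. Put $t_\emptyset:=0$ and $t_{cs}:=c(t_s+1)/3$. At $t_{cs}$, the first two terms of the recursion are at most $-1/6<\beta_L$, and the third equals $\beta_L$ by induction.

3. For $L\ge1$ we have $\beta_L+9^{-L}\le0$. The inequality for the string $cs$ therefore forces $ct>0$, which determines $c$. It also forces $\psi_s(3ct-1)<\beta_{L-1}+9^{-(L-1)}$, which determines $s$ by induction. ∎

Now consider functions of the form
$$G(x)=\max\Big\{G_0(x),\ \max_{\iota=1,\dots,Z}\big[A_\iota(x)+m\,\psi_{s_\iota}(v_\iota(x))\big]\Big\}.\tag{8}$$
Here $m>0$, the functions $A_\iota,v_\iota$ are affine, and $G_0$ is a maximum of finitely many affine functions. Only the strings $s_\iota$, all of length $L$, are unknown.

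If $F_1$ is a known affine function and $F_2$ is a known increasing affine transform of $G$, we obtain an instance of (BRO). Namely, let $\mathcal U$ consist of the coefficient vectors of the affine functions whose maximum is $F_2$, and put $f_1(x,\xi):=F_1(x)$ and $f_2(x,\xi):=\xi^t(x,1)$.

**Lemma 13.** *Let the strings be independent and uniformly distributed. Ties can be broken such that every algorithm that outputs all strings correctly with probability at least $2/3$ uses at least $ZL/6$ pessimizations in expectation.*

*Proof.* Give the pieces of the $l$-th letter of $s_\iota$ the rank $(l,\iota)$, and the remainder after $l$ letters the rank $(l+1,\iota)$. Order the ranks lexicographically and put $G_0$ first. A pessimization returns, for both objectives, the scenario of least rank that attains $G(x)$. Ties within a rank are broken in a fixed order.

We simulate this while revealing letters only when needed. Given $x$, evaluate (8) with the revealed prefixes in place of the strings, and take the maximizing term of least rank. By part 1 of Lemma 12, every unrevealed function lies below a current remainder of no greater rank. So the selected term determines the answer, unless it is the remainder of an incomplete string. In that case we reveal the next letter of this string and repeat.

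With probability at least $1/2$, a new piece has the same value and rank as that remainder, which ends the loop. Hence an algorithm with $q$ pessimizations in expectation reveals at most $2q$ letters in expectation.

All $ZL$ letters are thus revealed with probability at most $2q/(ZL)$. Otherwise some letter is uniform and independent of the output. The success probability is at most $1/2+q/(ZL)$, which gives $q\ge ZL/6$. ∎

Applied to $\max_i\psi_{s_i}(3^{-L}x_i)$ on a box, the lemma recovers the bound $\Omega(n\log(1/\varepsilon))$ for a single weight, for every $k$.

### 6.2 An independent problem for every weight

Independent problems are placed above the vertices of $\{0,1\}^k$ in [BJKM25]. We use lattice points on a parabola instead and let the weights visit them cyclically. Consecutive weights use different vertices, and by the time a vertex is revisited, its optimal solution has moved.

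**Theorem 14.** *Let $N,d,L\ge1$ be integers with $m:=9^{L-1}\le N$, let $K:=4N+1$, and let $54K^2\varepsilon<1$. Consider two integer variables*
$$z\in\operatorname{conv}\{(i,i^2):i=0,\dots,m-1\}$$
*and $d$ further variables $x$, each integer or continuous, with $y:=3^{-L}x\in[0,K]\times[-1,1]^{d-1}$. On this feasible set, finding an $\varepsilon$-approximation with probability at least $2/3$ requires $NdL/12$ pessimizations in expectation on some instance.*

*Proof.* Let $\zeta_j:=(j-1)\bmod 2m$ and $J:=\{j\in\{1,\dots,N\}:\zeta_j<m\}$. Then $1\in J$ and $|J|\ge N/2$. For $j\in J$ and $i=1,\dots,d$, choose random strings $s_{ji}$ of length $L$. With $\mathbf e_1$ the first unit vector, define
$$\begin{aligned}
\Delta_j(z)&:=z_2-2\zeta_jz_1+\zeta_j^2, & \Gamma_j(y)&:=\max_i\psi_{s_{ji}}\big((y-4j\mathbf e_1)_i\big)-\beta_L,\\
\Psi_j&:=\max\{\Delta_j,\ m\Gamma_j-12mN\Delta_j\},\quad & \Lambda_j(y)&:=y_1^2-(y_1-4j)^2 .
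\end{aligned}$$
Note that $\Lambda_j$ is affine. At the vertex $(i,i^2)$ we have $\Delta_j=(i-\zeta_j)^2$, so $\Delta_j$ takes values in $\{0,1,\dots,m^2\}$ on feasible solutions. We set
$$G:=\max_{j\in J}(\Lambda_j+\Psi_j),\qquad F_1:=1-\frac{y_1}{K},\qquad F_2:=\frac{G+K^2}{3K^2}.$$
The function $G$ has the form (8) with $Z=|J|d$.

*Scaling.* On feasible solutions, $0\le\Gamma_j\le3K$ and hence $0\le\Psi_j\le K^2$. Since $\Lambda_j\le K^2$ and $\Lambda_1\ge-16$, we get $-K^2\le G\le2K^2$. Both objectives therefore take values in $[0,1]$.

*Optimal solutions.* For $j\in J$ take the weight $\lambda:=3K/(3K+8j)\ge1/2$. Up to an additive constant,
$$w_\lambda(F)=\frac{\lambda}{3K^2}(G-\Lambda_j),\qquad\text{where } G-\Lambda_j\ge\Psi_j\ge0 .$$
We show that $G-\Lambda_j=0$ at the solution
$$z=(\zeta_j,\zeta_j^2),\qquad y=4j\mathbf e_1+(t_{s_{ji}})_i.$$
By part 2 of Lemma 12, this solution is feasible and has $\Psi_j=0$. Let $j'\in J\setminus\{j\}$ and $r:=|j-j'|$. At this solution,
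$$\Lambda_j-\Lambda_{j'}\ge16r^2-4r\ge12r^2,\qquad \Gamma_{j'}\le\psi_\emptyset(4r+\tfrac12)+\tfrac18\le12r,\qquad\Delta_{j'}\le r^2 .$$
The last bound holds because $\zeta_j-\zeta_{j'}$ is the residue of $j-j'$ modulo $2m$ of least absolute value.

If $\zeta_{j'}\neq\zeta_j$, then $\Delta_{j'}\ge1$ and the second term of $\Psi_{j'}$ is nonpositive. If $\zeta_{j'}=\zeta_j$, then $r\ge2m$ and this term is at most $12mr\le12r^2$. In both cases $\Lambda_{j'}+\Psi_{j'}\le\Lambda_j$, as claimed.

*Decoding.* Every solution that is $\varepsilon$-optimal for this weight satisfies $\Psi_j\le6K^2\varepsilon<1/9$. It follows that $\Delta_j=0$ and then that $\Gamma_j<9^{-L}$. By part 3 of Lemma 12, the solution determines $s_{j1},\dots,s_{jd}$. An $\varepsilon$-approximation thus determines all strings, and Lemma 13 applies. ∎

We can now prove the main result.

*Proof of Theorem 1.* The upper bounds are Theorems 9 and 11. For the lower bounds, apply Theorem 14 with the largest $N$ satisfying $54(4N+1)^2\varepsilon<1$, so that $N=\Theta(\varepsilon^{-1/2})$.

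For part 1, take $L=1$ and $d=n$. Then $m=1$, so $z$ is constant and can be omitted. We declare $k$ of the variables $x$ integer.

For part 2, take $d=n-2\ge n/3$, declare $k-2$ of the variables $x$ integer, and choose the largest $L$ with $9^{L-1}\le N$. Then $L=\Theta(\log(1/\varepsilon))$.

For part 3, take $d=n-k\ge n/(k+1)$ continuous variables and add $k-2$ integer variables fixed to zero. Choose the largest $L$ with $9^{L-1}\le\min\{N,M^{1/3}\}$. Then $|\pi(\mathcal X)|\le m^3\le M$ and $L=\Theta(\log\min\{M,1/\varepsilon\})$. ∎

## 7 Conclusions and further research

We have determined the worst-case number of pessimizations for approximating the supported part of a robust Pareto front, for every fixed number of integer variables. With at most one integer variable, or at most two variables, warm starts reduce the average cost of a weight from order $n\log(1/\varepsilon)$ to order $n$. Otherwise they save at most a constant factor in the worst case, unless the number of integer assignments is limited.

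The lower bounds already hold if only one objective is uncertain. They apply to every method that obtains its scenarios by pessimization, including the approaches ROA and MOA of [CSS23] with any warm start. They do not apply to dualization, which reads a description of $\mathcal U$. The upper bounds use only that a pessimization provides affine minorants that are tight at the given point. Theorem 1 therefore also holds for general convex objectives given by values and subgradients.

Several questions remain. First, Algorithm 5.1 computes centroids and mixed-integer hulls, and we make no claim about its running time. It would be useful to attain the same number of pessimizations with a practical method. Second, we have not determined the dependence on $k$. Third, it is open where the threshold lies for three or more objectives.
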